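# SHARP CONVERGENCE RATES FOR MAXIMUM SMOOTHED LIKELIHOOD IN INVERSE PROBLEMS UNDER A SOURCE CONDITION

Claude

*Autonomous unpublished manuscript*

A pdf $f^*$ on the unit cube of $\mathbb R^d$ is to be estimated from $n$ observations with pdf $\mathcal Kf^*$. The kernel of the integral operator $\mathcal K$ is bounded away from zero and is uniformly $C^m$, $m\ge2$, in the latent variable. For positive, smooth $f^*$ satisfying natural boundary conditions and a source condition, Eggermont and LaRiccia proved that their maximum smoothed likelihood estimator has $L^1$ error $O((\log\log n/n)^{1/6})$ a.s., and conjectured that the right exponent is $1/4$. Under weaker assumptions on the kernel, we show that with a suitable bandwidth the error is a.s. $o(n^{-1/4})$ for $d=1$, $O((\log n/n)^{1/4})$ for $d=2$ and $O(n^{-(2m+d+2)/(8m+6d+4)})$ for $d\ge3$. Over this class of problems, no bandwidth rule with values tending to zero improves these orders by a prescribed factor tending to zero. The conjectured bound therefore holds in dimension one and fails in every other dimension. The upper bounds follow from a linear expansion of the estimator.

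*Key words and phrases.* Indirect density estimation, maximum smoothed likelihood, NEMS algorithm, source condition, almost sure rates, lower bounds.

## 1. Introduction

Let $X_1,X_2,\dots$ be independent observations in a bounded set $\Sigma\subset\mathbb R^d$, with common pdf

$$g(x)=\mathcal Kf^*(x)=\int_\Omega k(x,y)f^*(y)\,dy,\qquad \Omega=[0,1]^d. \tag{1.1}$$

The kernel $k$ is known, and we wish to estimate the pdf $f^*$. Unrestricted maximum likelihood need not produce a density, and Silverman, Jones, Wilson and Nychka (1990) therefore inserted a smoothing step into the EM algorithm. Eggermont and LaRiccia (1995), referred to below as EL, studied a variant which solves a variational problem. Given a smoothing operator $S$ with bandwidth $h$, put $\mathcal Nf=\exp(S\log f)$. The maximum smoothed likelihood estimator $f^n_h$ minimizes

$$L_n(f)=-\frac1n\sum_{i=1}^n\log \mathcal K\mathcal Nf(X_i)+\int_\Omega f \tag{1.2}$$

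over $f\ge0$. The functional $L_n$ is convex and has a unique minimizer, which is a fixed point of the nonlinearly smoothed EM (NEMS) iteration:

$$f=S\Big[\mathcal Nf\cdot\frac1n\sum_{i=1}^n\frac{k(X_i,\cdot)}{\mathcal K\mathcal Nf(X_i)}\Big]. \tag{1.3}$$

For these facts see EL, Section 1, and Eggermont (1999).

The main theorem of EL, their Theorem 2.5(b), gives

$$\|f_h^n-f^*\|_{L^1}=O\big((\log\log n/n)^{1/6}\big)\quad\text{a.s.} \tag{1.4}$$

for a suitable $h$. It requires $k\in C^{\max(2,d)}(\Sigma\times\Omega)$, together with their smoothness and source conditions (2.17) and (2.18) on $f^*$. In Remark 2.6 they conjecture that $(\log\log n/n)^{1/4}$ is the best possible rate, and that the error is at any rate $O(n^{-1/4+\delta})$ for every $\delta>0$.

The method has since been applied to deconvolution [Eggermont and LaRiccia (1997)] and to finite mixtures of product densities [Levine, Hunter and Chauveau (2011)]. Rates for the latter model are given by Du Roy de Chaumaray, Levine and Marbac (2025). For penalized likelihood in inverse problems, Werner and Hohage (2012) and Dunker and Hohage (2014) obtain rates in Bregman distance under variational source conditions, using uniform bounds on the noise in the log-likelihood. These results concern other models or other estimators, and we know of no improvement of (1.4) in the setting of EL.

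We determine the worst-case rate in that setting. If $k$ has $m\ge2$ derivatives in $y$, it is

$$r_n=\begin{cases}n^{-1/4},&d=1,\\ (\log n/n)^{1/4},&d=2,\\ n^{-(2m+d+2)/(8m+6d+4)},&d\ge3.\end{cases} \tag{1.5}$$

This improves (1.4) by a power of $n$ in every dimension, and it needs no smoothness in $x$. For $d\ge3$ and $m=d$, the case treated by EL, the exponent is $(3d+2)/(14d+4)$, which lies strictly between $3/14$ and $1/4$. The matching lower bound concerns one fixed pair $(k,f^*)$ and holds for all small bandwidths simultaneously.

The proof begins with a Bregman distance estimate of the kind used by Eggermont (1993) and EL, localized by the convexity argument of van de Geer (2002). That estimate essentially controls a derivative of the error, and so loses a power of $n$ in $L^1$. We use it only to bound the nonlinear terms in (1.3). A duality argument, like that of Nitsche (1968) for finite elements, then shows that the estimator is close to a linear Tikhonov estimator. Linearization of penalized likelihood estimators is developed in Cox and O'Sullivan (1990), and EL mention it as a possible approach. The effective dimension used below is familiar from Caponnetto and De Vito (2007).

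## 2. Assumptions and results

We assume that $k$ is measurable and that, for some $B<\infty$ and some integer $m\ge2$,

$$\int_\Sigma k(x,y)\,dx=1,\qquad k(x,y)\ge 1/B, \tag{2.1}$$

$$\sup_{x\in\Sigma}\|k(x,\cdot)\|_{C^m(\Omega)}\le B. \tag{2.2}$$

The smoother is that of EL, (2.6) and (2.7). Identify a function on $\Omega$ with its extension which is even and 2-periodic in each coordinate. For $0<h\le1/2$, let $T$ be convolution with the uniform pdf on $[-h,h]^d$, and let $\mathcal Ef=\int_\Omega f$. Put

$$S=(1-h^2)T+h^2\mathcal E,\qquad A_h=h^{-2}(I-S),\qquad A=-\tfrac16\Delta+I-\mathcal E. \tag{2.3}$$

On $f^*$ we impose

$$\|f^*\|_{C^3(\Omega)}\le B,\qquad f^*\ge1/B,\qquad \text{the normal derivative of $f^*$ vanishes on }\partial\Omega, \tag{2.4}$$

$$v:=A\log f^*+\frac{Af^*}{f^*}=\mathcal K^*\lambda\quad\text{for some $\lambda$ with }\|\lambda\|_{L^2(\Sigma)}\le B. \tag{2.5}$$

Here $\mathcal K^*\lambda(y)=\int k(x,y)\lambda(x)\,dx$. Note that $v=\Lambda'(f^*)-\int\log f^*$, where

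$$\Lambda'(f)=\frac{|\nabla f|^2}{6f^2}-\frac{\Delta f}{3f}+\log f+1-\frac1f$$

is the derivative of the limiting penalty of EL. Since $\mathcal K^*1=1$, conditions (2.4) and (2.5) are their (2.17) and (2.18), with $\lambda\in L^2$ in place of $L^\infty$. Conditions (2.1)–(2.5) are in force throughout. The positive constants $c,C$ depend only on $d$, $m$, $B$ and the constants implicit in any hypothesis written with $\asymp$.

We write $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(\Omega)$ and $\|\cdot\|_p$ for the $L^p$ norm. Let $e_\alpha$, $\alpha\in\mathbb N_0^d$, be the orthonormal cosine basis. Put $\ell_\alpha=1+\pi^2|\alpha|^2$ and $\|\phi\|_{H^s}^2=\sum\ell_\alpha^s\langle\phi,e_\alpha\rangle^2$, so that $H^1$ is the usual Sobolev space. Let $G$ be the law of $X_1$, let $G_n$ be the empirical measure, and put $\nu_n(z)=\int z\,d(G_n-G)$. The subscripts $G$ and $G_n$ on norms and inner products refer to $L^2(G)$ and $L^2(G_n)$.

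The linearized problem is posed in the space $\mathcal H$, which is $H^1$ with the equivalent inner product

$$[\phi,\psi]=\frac13\int f^*\nabla\phi\cdot\nabla\psi+\iint f^*(y)\big(\phi(y)-\phi(y')\big)\big(\psi(y)-\psi(y')\big)\,dy\,dy'+\langle f^*,\phi\rangle\langle f^*,\psi\rangle .$$

Define $J:\mathcal H\to L^2(G)$ by $J\phi=\mathcal K(f^*\phi)/g$; we use the same formula for $\phi\in L^1$. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $J$, and put $\|\phi\|_{(h)}^2=\|J\phi\|_G^2+h^2[\phi,\phi]$. Let $\bar\rho\in\mathcal H$ be the solution of

$$\langle J\bar\rho,J\psi\rangle_G+h^2[\bar\rho,\psi]=\nu_n(J\psi)-h^2\langle\lambda,J\psi\rangle_G\qquad\text{for all }\psi\in\mathcal H. \tag{2.6}$$

We use the abbreviations

$$N(h)=\sum_i\frac{\sigma_i^2}{\sigma_i^2+h^2},\qquad \varepsilon=h^2+\Big(\frac{N(h)+\log n}{n}\Big)^{1/2},$$

$$M=M(h)=\lceil h^{-1/(m+1+d/2)}\rceil,\qquad Q=M^{1+d/2},\qquad \tau^2=\sum_{\alpha\in\mathbb I_M}\ell_\alpha^{-1},$$

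where $\mathbb I_M=\{0,\dots,M-1\}^d$. Then $hQ\asymp M^{-m}$. The quantity $\tau^2$ has order $1$, $\log M$ or $M^{d-2}$ according as $d=1$, $d=2$ or $d\ge3$. It follows from (1.5) that

$$M^{d/2}\le CM\tau,\qquad\text{and}\qquad \tau\asymp h^2\sqrt n\quad\text{if }h\asymp r_n. \tag{2.7}$$

**THEOREM 2.1.** *There is $c_0>0$, depending only on $d,m,B$, such that if $n\ge2$ and $\varepsilon Q\le c_0h$, then with probability at least $1-n^{-2}$,*

$$\|f_h^n-f^*-f^*\bar\rho\|_1\le CQ(\varepsilon/h)^2\qquad\text{and}\qquad\|\bar\rho\|_{(h)}\le C\varepsilon .$$

**THEOREM 2.2.** *For all $h$ we have $N(h)\le CM^d$. If $h=h_n\asymp r_n$ is nonrandom, then $\|\bar\rho\|_2=O(r_n)$ a.s., and $\|\bar\rho\|_2=o(r_n)$ a.s. when $d=1$.*

These two results yield the improvement of (1.4).

**THEOREM 2.3.** *Under (2.1)–(2.5), if $h=h_n\asymp r_n$ is nonrandom, then*

$$\|f^n_h-f^*\|_1=O(r_n)\quad\text{a.s.}$$

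*For $d=1$ the error is $o(n^{-1/4})$ a.s.*

PROOF. Since $M$ grows like a power of $n$, Theorem 2.2 and (2.7) give $\varepsilon\le Ch^2M^{d/2}/\tau\le Ch^2M$. Hence $\varepsilon Q/h\le CM^{1-m}\to0$, and Theorem 2.1 applies for large $n$. Its remainder is at most

$$ChM^{d-m}/\tau^2\le ChM^{2-m}\le Ch .$$

For $d=1$ it is at most $ChM^{1-m}=o(h)$. The Borel–Cantelli lemma and Theorem 2.2 finish the proof. □

**THEOREM 2.4.** *Let $d\ge1$ and $m\ge2$, and let $\theta_n>0$ tend to zero. There exist a kernel $k\in C^m(\Sigma\times\Omega)$, with $\Sigma=\Omega$, and a pdf $f^*$ such that (2.1)–(2.5) hold, $\lambda$ is bounded, $\mathcal K$ is injective on $L^1(\Omega)$, and the following is true. For some $h_0>0$ and some integers $n_1<n_2<\cdots$, almost surely*

$$\inf_{0<h\le h_0}\|f_h^{n_j}-f^*\|_1\ge\theta_{n_j}r_{n_j}\qquad\text{for all large }j.$$

The expansion also adapts to operators with a definite degree of ill-posedness.

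**COROLLARY 2.5.** *Suppose in addition to (2.1)–(2.5) that $\|\mathcal K\psi\|_{L^2(\Sigma)}\asymp\|\psi\|_{H^{-a}}$ on $L^2(\Omega)$ for some $a>0$. If $h\asymp n^{-(a+1)/(4a+d+4)}$ is nonrandom, then*

$$\|f_h^n-f^*\|_1=O\big(n^{-(a+2)/(4a+d+4)}\big)\quad\text{a.s.}$$

PROOF. The min–max principle gives $\sigma_i\asymp i^{-(a+1)/d}$. Put $\mu=h^{-1/(a+1)}$. Since $N(h)$ is finite, $N(h)\asymp\mu^d$, and then $\mu\le CM$ by Theorem 2.2. Thus $\varepsilon\asymp h^2$, and Theorem 2.1 applies with a remainder of at most $ChM^{-m}\le Ch/\mu$. Splitting the cosine series of $f^*\bar\rho$ at frequency $\mu$ gives

$$\|f^*\bar\rho\|_2\le C\mu^a\|J\bar\rho\|_G+C\mu^{-1}\|\bar\rho\|_{H^1}\le Ch/\mu .$$

The quantity $h/\mu$ has the stated order. □

This exponent is $s/(2s+2a+d)$ with $s=a+2$, the form familiar from optimal deconvolution [see Fan (1991) for $d=1$].

**REMARK 2.6.** With $m=\max(2,d)$, the examples of Theorem 2.4 satisfy all the hypotheses of EL. Hence their conjectured bound $O((\log\log n/n)^{1/4})$ holds under those hypotheses exactly when $d=1$, and there the iterated logarithm is unnecessary. The weaker bound, $O(n^{-1/4+\delta})$ for all $\delta>0$, holds exactly when $d\le2$. Theorem 2.4 concerns the estimator (1.2); it is not a minimax bound over all estimators.

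Section 3 contains two deterministic inequalities. Theorems 2.1, 2.2 and 2.4 are proved in Sections 4, 5 and 6. The required facts about $S$ are proved in Section 7, which does not depend on Sections 3–6.

## 3. Two inequalities

Let $\mathcal D$ be the space of functions whose even periodic extension is bounded and has a bounded Laplacian, with norm $\|\phi\|_{\mathcal D}=\|\phi\|_\infty+\|\Delta\phi\|_\infty$. For $\phi\in\mathcal D$ put

$$\mathcal L\phi=A(f^*\phi)+f^*A\phi-\phi Af^*=-\tfrac13\operatorname{div}(f^*\nabla\phi)+(1+f^*)\phi-f^*\mathcal E\phi-\langle f^*,\phi\rangle .$$

Then $[\phi,\psi]=\langle\mathcal L\phi,\psi\rangle+\langle f^*,\phi\rangle\langle f^*,\psi\rangle$. We also put

$$p(x,y)=k(x,y)/g(x),\qquad \Xi(y)=\nu_n(p(\cdot,y)),\qquad u^*=\mathcal Nf^*.$$

In this section $f$ is a pdf which is bounded and bounded away from zero. The estimator has these properties, because (1.3) exhibits it as $S$ applied to a pdf. With $f$ we associate

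$$\rho=\frac f{f^*}-1,\quad u=\mathcal Nf,\quad z=\frac{\mathcal K(u-f^*)}g,\quad R=u^*S\Big(\frac f{f^*}\Big)-u,\quad \eta^2=h^2+h^{-2}\int R .$$

Thus $\langle\rho,f^*\rangle=0$ and

$$u=u^*+u^*S\rho-R. \tag{3.1}$$

**LEMMA 3.1.** *We have $R\ge0$ and $\|\rho\|_1\le C\eta$. There is $\psi\in H^1$ with*

$$\|\psi\|_{H^1}\le C\eta,\qquad\|\rho-\psi\|_1+\|u-f^*-f^*\psi\|_1\le C\eta^2 .$$

PROOF. Let $w=(f/f^*)^{1/2}$. As in EL, Section 4, Jensen's inequality gives $u=u^*(\mathcal Nw)^2\le u^*(Sw)^2$. Hence $R\ge u^*\{S(w^2)-(Sw)^2\}\ge0$, and in particular $\eta\ge h$. By (7.3),

$$\sum_\alpha\min(1,h^2|\alpha|^2)\langle w,e_\alpha\rangle^2\le C\langle(I-S^2)w,w\rangle\le Ch^2\eta^2 .$$

In particular $\|w-\mathcal Ew\|_2\le C\eta$. Since $\int f^*w^2=1$, the triangle inequality in $L^2(f^*dy)$ gives $|\mathcal Ew-1|\le C\eta$. So $\|w-1\|_2\le C\eta$, and $\|\rho\|_1\le\|w-1\|_2\|w+1\|_2\le C\eta$.

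Let $\psi$ be the part of the cosine series of $2(w-1)$ with $|\alpha|\le1/h$. Then $\|\psi\|_{H^1}\le C\eta$ and $\|2(w-1)-\psi\|_2\le Ch\eta$. Since $\rho=2(w-1)+(w-1)^2$, we get $\|\rho-\psi\|_1\le C\eta^2$. The last bound follows from (3.1), because $\|u^*-f^*\|_\infty\le Ch^2$, $\|S\psi-\psi\|_2\le Ch\eta$ and $\int R\le h^2\eta^2$. □

**LEMMA 3.2.** *There is $h_1>0$, depending only on $d,m,B$, such that if $h\le h_1$ and $L_n(f)\le L_n(f^*)$, then*

$$h^2\eta^2+\|z\|_{G_n}^2\le C|\nu_n(z)|+Ch^2\big(\|\Xi\|_\infty+\|z\|_G+h\eta\big). \tag{3.2}$$

PROOF. Let $z^*=\mathcal K(u^*-f^*)/g$, which is $O(h^2)$ uniformly. By hypothesis, $\int\log(1+z)\,dG_n\ge\int\log(1+z^*)\,dG_n$. Since $-1<z\le B^2$, we have $\log(1+z)\le z-cz^2$. Therefore

$$c\|z\|_{G_n}^2\le\nu_n(z)-\nu_n(z^*)+\int(u-u^*)+Ch^4 .$$

Here $|\nu_n(z^*)|=|\langle u^*-f^*,\Xi\rangle|\le Ch^2\|\Xi\|_\infty$. By (3.1) and (7.4),

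$$\int(u-u^*)=\langle\rho,Su^*-f^*\rangle-\int R=-h^2\langle\rho,f^*v\rangle-\int R+O(h^3\eta).$$

The function $f^*v$ is Lipschitz, so $S(u^*v)=f^*v+O(h)$ uniformly. Hence (2.5) and (3.1) give

$$\langle\lambda,z\rangle_G=\langle v,u-f^*\rangle=\langle\rho,f^*v\rangle+O\Big(h\eta+\int R\Big).$$

Combine these relations. For small $h$ the term $Ch^2\int R$ is absorbed by $\int R$, and (3.2) follows. □

The second inequality is a weak form of (1.3). For $f=f^n_h$, that equation reads $f=S[u(1+h^2v+V)]$, where

$$V(y)=\Xi(y)-\int p(x,y)\frac{z(x)}{1+z(x)}\,dG_n(x)-h^2v(y). \tag{3.3}$$

If $\|z\|_\infty\le1/2$, then writing $z/(1+z)=z-z^2/(1+z)$ gives

$$\langle V,f^*\phi\rangle=\nu_n(J\phi)-h^2\langle v,f^*\phi\rangle-\langle u-f^*,\mathcal K^*J\phi\rangle-\nu_n(zJ\phi)+O\big(\|z\|_{G_n}^2\|\phi\|_1\big). \tag{3.4}$$

**LEMMA 3.3.** *For $f=f_h^n$ and all $\phi\in\mathcal D$,*

$$|\langle uV,S\phi\rangle-h^2\langle\rho,\mathcal L\phi\rangle|\le Ch^2\eta^2\|\phi\|_{\mathcal D}. \tag{3.5}$$

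PROOF. Let $F=u^*(1+h^2v)$ and $\mathcal L_h\phi=h^{-2}(f^*\phi-S[FS\phi])$. Testing (1.3) against $\phi$ and inserting (3.1) gives the identity

$$\langle uV,S\phi\rangle=h^2\langle\rho,\mathcal L_h\phi\rangle+\langle f^*-SF,\phi\rangle+\langle R(1+h^2v),S\phi\rangle .$$

The last two terms are $O(h^2\eta^2\|\phi\|_{\mathcal D})$, by (7.5) and the definition of $\eta$. Writing $\rho=\psi+(\rho-\psi)$ as in Lemma 3.1 and using (7.6), we get

$$|\langle\rho,(\mathcal L_h-\mathcal L)\phi\rangle|\le C(h\eta+\eta^2)\|\phi\|_{\mathcal D}\le C\eta^2\|\phi\|_{\mathcal D}.\qquad\square$$

## 4. The linear expansion

We first introduce local polynomial approximations. Fix a basis of the polynomials of degree less than $m$, and a dual system in $C_c^\infty((0,1)^d)$. For an integer $q\ge1$, divide $\Omega$ into $q^d$ equal cubes and rescale the resulting projection to each cube. This gives an operator $P_qW(y)=\langle W,\zeta_y\rangle$ of rank at most $Cq^d$, with

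$$\|(I-P_q)W\|_\infty\le Cq^{-m}\|W\|_{C^m(\Omega)},\qquad\|\zeta_y\|_{H^1}\le Cq^{1+d/2},\qquad\|\zeta_y\|_{\mathcal D}\le Cq^{d+2}. \tag{4.1}$$

We also need the following consequence of Talagrand's inequality, in the form given by Bousquet (2002). Let $Y,Y_1,\dots,Y_n$ be i.i.d. in a separable Hilbert space. Suppose that $E\|Y\|^2\le a_1^2$, that $E\langle Y,e\rangle^2\le a_2^2$ for all unit vectors $e$, and that $\|Y\|\le a_3$. Then, with probability at least $1-e^{-t}$ and with an absolute constant $C$,

$$\Big\|\frac1n\sum_{i=1}^n(Y_i-EY)\Big\|\le C\Big(\frac{a_1+a_2\sqrt t}{\sqrt n}+\frac{a_3t}n\Big). \tag{4.2}$$

Let $\iota_x\in\mathcal H$ be defined by $[\iota_x,\phi]=J\phi(x)$. Then $\|\iota_x\|_{\mathcal H}\le C$ and $E(\iota_{X_1}\otimes\iota_{X_1})=J^*J$, where $J^*:L^2(G)\to\mathcal H$ is the adjoint of $J$.

**LEMMA 4.1.** *With probability at least $1-n^{-2}/2$,*

$$\|\Xi\|_\infty+\max_{q\le n}q^m\|(I-P_q)\Xi\|_\infty\le C(\log n/n)^{1/2}. \tag{4.3}$$

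*If $\varepsilon\le h$, then with probability at least $1-n^{-2}/2$,*

$$|\nu_n(J\psi\cdot J\phi)|\le C\varepsilon\|\psi\|_1\|\phi\|_{(h)}\qquad\text{for all }\psi\in L^1,\ \phi\in\mathcal H. \tag{4.4}$$

PROOF. The functions $p(x,\cdot)$ and $q^m(I-P_q)p(x,\cdot)$ are bounded by $C$. On each cube of the partition they are Lipschitz with constant at most $Cn^{m+1}$. Hoeffding's inequality on a grid with polynomially many points gives (4.3).

For fixed $y$, apply (4.2) to $Y=p(X_1,y)(J^*J+h^2)^{-1/2}\iota_{X_1}$, with $a_1^2=CN(h)$, $a_2=C$, $a_3=C/h$ and $t=C\log n$. Since $\log n/(nh)\le\varepsilon^2/h\le\varepsilon$, the result is

$$|\nu_n(p(\cdot,y)J\phi)|\le C\varepsilon\|\phi\|_{(h)}\qquad\text{for all }\phi\in\mathcal H.$$

The vector $Y$ is Lipschitz in $y$ with constant $C/h\le C\sqrt n$, so a union bound over a grid of mesh $1/n$ makes this uniform in $y$. Now integrate against $f^*(y)\psi(y)$. □

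Since $J1=1$, (4.4) includes the bound $|\nu_n(J\phi)|\le C\varepsilon\|\phi\|_{(h)}$. Also, by (2.2) and (2.5), the last two terms of (3.3) have $C^m$ norm at most $C(\|z\|_{G_n}+h^2)$ when $\|z\|_\infty\le1/2$. In that case (4.3) implies

$$\|V\|_\infty+\max_{q\le n}q^m\|(I-P_q)V\|_\infty\le C\big\{(\log n/n)^{1/2}+\|z\|_{G_n}+h^2\big\}. \tag{4.5}$$

PROOF OF THEOREM 2.1. Put $\bar\eta=\varepsilon/h$, so that $h\le\bar\eta\le c_0/Q$. For small $c_0$ we have $h\le h_1$, $\varepsilon\le h$ and $M\le n$. We work on the event where (4.3) and (4.4) hold, and take $q=M$ in (4.1). The choice $\psi=\bar\rho$ in (2.6) gives $\|\bar\rho\|_{(h)}\le C\varepsilon$. The expansion takes three steps.

*Step 1: a preliminary rate.* We show that $f=f_h^n$ satisfies

$$h\eta+\|z\|_{G_n}\le C\varepsilon. \tag{4.6}$$

First let $f$ be any pdf as in Section 3 with $L_n(f)\le L_n(f^*)$ and $\eta Q\le1$. Take $\psi$ from Lemma 3.1, and put

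$$r=u-f^*-f^*\psi,\qquad\psi'=\psi+\frac1{f^*}\int r(y)\zeta_y\,dy .$$

Then $\|\psi'\|_{H^1}\le C(\eta+\eta^2Q)\le C\eta$. The function $z'=z-J\psi'$ is given by $z'(x)=\langle r,(I-P_M)p(x,\cdot)\rangle$. Since $M^{-m}\eta^2\le ChQ\eta^2\le Ch\eta$, (4.1) and (4.3) give

$$\|z'\|_\infty\le Ch\eta,\qquad|\nu_n(z')|\le C\varepsilon h\eta .$$

By (4.4),

$$\|\psi'\|_{(h)}^2\le\|J\psi'\|_{G_n}^2+C\varepsilon\eta\|\psi'\|_{(h)}+Ch^2\eta^2 .$$

As $\varepsilon\le h$, this implies $\|\psi'\|_{(h)}\le C(\|z\|_{G_n}+h\eta)$. Consequently

$$\|z\|_G\le C(\|z\|_{G_n}+h\eta),\qquad|\nu_n(z)|\le C\varepsilon(\|z\|_{G_n}+h\eta).$$

Inserting these bounds in (3.2) proves (4.6) for such $f$. In particular $\eta Q\le Cc_0\le1/2$ if $c_0$ is small.

Now let $f$ move along the segment from $f^*$ to $f^n_h$. By convexity, $L_n(f)\le L_n(f^*)$ throughout. The quantity $\eta Q$ varies continuously, starts at $hQ\le c_0$, and has just been shown to avoid $(1/2,1]$. So it stays below $1$, and (4.6) holds for $f^n_h$.

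From now on $f=f_h^n$. Lemma 3.1 gives $\|z\|_\infty\le C\|u-f^*\|_1\le C\bar\eta\le1/2$.

*Step 2: a bound on $V$.* By Lemma 3.1 and (7.1),

$$\|uS\phi-f^*\phi\|_1\le C(\bar\eta\|\phi\|_2+\bar\eta^2\|\phi\|_{\mathcal D}).$$

So (3.5) yields

$$|\langle V,f^*\phi\rangle-h^2\langle\rho,\mathcal L\phi\rangle|\le Ch^2\bar\eta^2\|\phi\|_{\mathcal D}+C\|V\|_\infty\big(\bar\eta\|\phi\|_2+\bar\eta^2\|\phi\|_{\mathcal D}\big). \tag{4.7}$$

Lemma 3.1 also gives $|\langle\rho,\mathcal L\phi\rangle|\le C(\bar\eta\|\phi\|_{H^1}+\bar\eta^2\|\phi\|_{\mathcal D})$. Take $\phi=\zeta_y/f^*$, for which $\|\phi\|_{H^1}\le CQ$ and $\|\phi\|_{\mathcal D}\le CQ^2$. We obtain

$$\|P_MV\|_\infty\le C\bar\eta Q(h^2+\|V\|_\infty).$$

By (4.5) and (4.6), $\|(I-P_M)V\|_\infty\le CM^{-m}\varepsilon\le Ch^2\bar\eta Q$. Therefore, for small $c_0$,

$$\|V\|_\infty\le Ch^2\bar\eta Q. \tag{4.8}$$

*Step 3: duality.* Given $s$ with $\|s\|_\infty\le1$, let $\phi\in\mathcal H$ solve

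$$[\phi,\psi]+h^{-2}\langle J\phi,J\psi\rangle_G=\langle s,f^*\psi\rangle\qquad\text{for all }\psi\in\mathcal H. \tag{4.9}$$

Taking $\psi=\phi$ gives $\|\phi\|_{H^1}\le C$ and $\|\phi\|_{(h)}\le Ch$. Put $U=h^{-2}\mathcal K^*J\phi$, so that the second term in (4.9) is $\langle U,f^*\psi\rangle$. By (2.2), $\|U\|_{C^m}\le C/h$. Taking $\psi=\zeta_y/f^*$ gives $\|P_MU\|_\infty\le CQ$. Hence

$$\|U\|_\infty\le C(Q+M^{-m}/h)\le CQ .$$

Equation (4.9) says that $\mathcal L\phi+\langle f^*,\phi\rangle f^*=f^*(s-U)$ weakly on the torus. Thus $-\frac13\operatorname{div}(f^*\nabla\phi)+(1+f^*)\phi$ is bounded by $CQ$. The $W^{2,p}$ estimate for uniformly elliptic equations with $C^1$ coefficients [Gilbarg and Trudinger (1983), Chapter 9] gives $\|\phi\|_{W^{2,d+1}}\le CQ$. By Sobolev embedding $\|\phi\|_{C^1}\le CQ$, and the equation itself then gives $\|\phi\|_{\mathcal D}\le CQ$.

Multiply the equation by $\rho$ and integrate. By (4.7) and (4.8),

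$$\langle s,f^*\rho\rangle=\langle\rho,\mathcal L\phi\rangle+\langle f-f^*,U\rangle=h^{-2}\langle V,f^*\phi\rangle+\langle f-f^*,U\rangle+O(\bar\eta^2Q).$$

Now insert (3.4). Its last two terms are $O(h^2\bar\eta^2)$, by (4.4) and (4.6). Moreover, Lemma 3.1 gives $\|f-u\|_1\le C\bar\eta^2$, so $\langle f-u,U\rangle=O(\bar\eta^2Q)$. Therefore

$$\langle s,f^*\rho\rangle=h^{-2}\nu_n(J\phi)-\langle\lambda,J\phi\rangle_G+O(\bar\eta^2Q).$$

By (2.6) and (4.9), the first two terms on the right add up to $\langle s,f^*\bar\rho\rangle$. Taking the supremum over $s$ completes the proof. □

## 5. Almost sure convergence of the linear term

PROOF OF THEOREM 2.2. Let $\Pi$ be the $L^2$ projection onto the span of the $e_\alpha$ with $\alpha\in\mathbb I_M$, and put

$$J_0\phi(x)=\langle(I-P_M)p(x,\cdot),f^*(I-\Pi)\phi\rangle .$$

The operator $J-J_0$ has rank at most $CM^d$. Since $|J_0\phi(x)|\le CM^{-m-1}\|\phi\|_{\mathcal H}$ for all $x$, the Hilbert–Schmidt norm of $J_0$ is at most $CM^{-m-1}\le ChM^{d/2}$. Hence $\sum_{i>CM^d}\sigma_i^2\le Ch^2M^d$, and $N(h)\le CM^d$.

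Let $\xi_n=\int\iota_x\,d(G_n-G)(x)$. By (2.6),

$$\bar\rho=(J^*J+h^2)^{-1}\xi_n-h^2(J^*J+h^2)^{-1}J^*\lambda. \tag{5.1}$$

The numbers $h\sigma_i/(\sigma_i^2+h^2)$ are at most $1/2$, and each tends to zero with $h$. By the singular value decomposition and dominated convergence, the second term of (5.1) is $o(h)$ in $\mathcal H$.

For the first term, let $(\psi_i)$ be an orthonormal basis of $\mathcal H$ consisting of eigenvectors of $J^*J$, and index the $\sigma_i$ accordingly, including any zeros. The sum $\sum_i\|\Pi\psi_i\|_2^2$ is the squared Hilbert–Schmidt norm of $\Pi:\mathcal H\to L^2$, so it is at most $C\tau^2$. Also $\|(I-\Pi)\psi_i\|_2\le C/M$. Hence $Y=(J^*J+h^2)^{-1}\iota_{X_1}$ satisfies

$$E\|Y\|_2^2=\sum_i\frac{\sigma_i^2\|\psi_i\|_2^2}{(\sigma_i^2+h^2)^2}\le\frac C{h^2}\Big(\tau^2+\frac{N(h)}{M^2}\Big)\le\frac{C\tau^2}{h^2}.$$

Let $d\ge2$. Apply (4.2) in $L^2(\Omega)$, with $a_1=C\tau/h$, $a_2=C/h$, $a_3=C/h^2$ and $t=2\log n$. Almost surely, for large $n$, the first term of (5.1) has $L^2$ norm at most

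$$C\Big(\frac{\tau+\sqrt{\log n}}{h\sqrt n}+\frac{\log n}{nh^2}\Big).$$

This is $O(h)$, by (2.7) and because $\log n\le C\tau^2$.

Let $d=1$. Then $\sum_i\|\psi_i\|_2^2\le C\sum_\alpha\ell_\alpha^{-1}<\infty$. Put $W_n(t)=\sqrt n\,t(J^*J+t^2)^{-1}\xi_n$. Since $h_n\sqrt n\asymp1/h_n$, it suffices to show that $\|W_n(h_n)\|_2\to0$ a.s.

For $2^l\le n<2^{l+1}$, the bandwidth lies in an interval $I_l=[c2^{-l/4},C2^{-l/4}]$. These intervals have bounded overlap, and

$$\sup_{t\in I_l}\|W_n(t)\|_2^2\le C\int_{I_l}\big(\|W_n(t)\|_2^2+\|tW_n'(t)\|_2^2\big)\frac{dt}t .$$

Now $n\xi_n$ is a martingale, and $|t\,\partial_t\{t/(\sigma^2+t^2)\}|\le t/(\sigma^2+t^2)$. So Doob's inequality, applied under the integral, gives

$$\sum_lE\max_{2^l\le n<2^{l+1}}\|W_n(h_n)\|_2^2\le C\sum_i\|\psi_i\|_2^2\int_0^\infty\frac{\sigma_i^2\,t\,dt}{(\sigma_i^2+t^2)^2}\le C\sum_i\|\psi_i\|_2^2<\infty .$$

The maxima therefore tend to zero a.s. □

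## 6. Sharpness of the rates

We prove Theorem 2.4 by placing, on disjoint slabs, a sequence of problems each of which is difficult at one sample size. This is the usual way to obtain lower bounds for a single distribution [cf. Birgé (1986)]. On each slab, one term of the kernel creates bias when $h$ is large, and another creates variance when $h$ is small.

*The construction.* Let $\Omega_j=(2^{-j},2^{1-j})\times(0,1)^{d-1}$, $j\ge1$. Fix $b_j,\chi_j,\omega_j\in C_c^\infty(\Omega_j)$ with disjoint supports, such that

$$\int b_j=0,\qquad\|b_j\|_2=1,\qquad\chi_j\not\equiv0,\qquad\int\omega_j=1 .$$

Put $Z_j\psi=\chi_j\psi-\omega_j\int\chi_j\psi$, which always has integral zero. Fix also $\varphi_j\in C_c^\infty(\bigcup_{i<j}\Omega_i)$, with $\varphi_1=0$, such that no nonzero element of $L^1(\Omega)$ is orthogonal to all of them.

Given $n_j$, let $\delta_j=r_{n_j}$ and $M_j=M(\delta_j)$. Constants $c_j,C_j$ may depend on $j$, on the fixed functions and on $n_1,\dots,n_{j-1}$, but not on $n_j,n_{j+1},\dots$.

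Choose functions $\beta_j$, $\beta_j'$ and $\beta_{j\alpha}$, $\alpha\in\mathbb I_{M_j}$, in $C_c^\infty(\Omega_j)$, with pairwise disjoint supports, integral zero and $L^2$ norm one. The first two are fixed. The others are translates of one bump rescaled by the factor $1/M_j$, so that $\|\beta_{j\alpha}\|_{C^i}\le C_jM_j^{i+d/2}$ for $i\le m$. Put

$$v_j=\Lambda'(1+\delta_jb_j),\qquad\kappa_{j\alpha}=\Big\{\ell_\alpha\prod_{i=1}^d(1-\alpha_i/M_j)\Big\}^{1/2},$$

$$k_j(x,y)=\frac{\beta_j(x)v_j(y)}{\|\beta_j\|_1}+\delta_j\beta_j'(x)\varphi_j(y)+\gamma_j\delta_j\sum_{\alpha\in\mathbb I_{M_j}}\kappa_{j\alpha}\beta_{j\alpha}(x)Z_je_\alpha(y),$$

$$k=1+\sum_jk_j,\qquad f^*=1+\sum_j\delta_jb_j .$$

The function $v_j$ vanishes off the support of $b_j$, and equals $\delta_j(2b_j-\frac13\Delta b_j)$ up to an error of $C^m$ norm at most $C_j\delta_j^2$. The last term of $k_j$ has $C^m$ norm at most $C_j\gamma_j\delta_jM_j^{m+1+d/2}\le C_j\gamma_j$, and supremum norm at most $C_j\gamma_jM_j^{-m}$. Fix $\gamma_j>0$ small enough. Then all sufficiently large $n_j$ satisfy, with $n_0=1$,

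$$\|k_j\|_{C^m}+\|\delta_jb_j\|_{C^3}\le2^{-j-1},\qquad\|k_j\|_\infty\le2^{-j}n_{j-1}^{-2},\qquad\langle v_j,b_j\rangle\ge\delta_j. \tag{6.1}$$

For every increasing sequence satisfying (6.1), conditions (2.1)–(2.5) hold with an absolute constant $B$. Indeed, $v$ differs from $\sum v_j$ by a constant, so we may take $\lambda=\text{const}+\sum_j\operatorname{sign}\beta_j$. The operator $\mathcal K$ is injective because $\langle\mathcal K\psi,\beta_j'\rangle=\delta_j\langle\psi,\varphi_j\rangle$.

*The test functions.* First let $\phi_i=b_i/f^*$. Disjointness of supports and (6.1) give

$$J\phi_i=\frac{\langle v_i,b_i\rangle}{\|\beta_i\|_1}\,\frac{\beta_i}g+O(n_i^{-2}) \tag{6.2}$$

uniformly. On the support of $\beta_i$, both $k(\cdot,y)$ and $g$ are within $C_i\delta_i$ of $1$. Since $\int\beta_i=0$, it follows that $\|\mathcal K^*(\beta_i/g)\|_\infty\le C_i\delta_i$. Thus

$$\|\phi_i\|_{\mathcal D}\le C_i,\qquad\|\mathcal K^*J\phi_i\|_\infty\le C_i\delta_i^2,\qquad\langle v,f^*\phi_i\rangle\ge\delta_i. \tag{6.3}$$

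Now fix $j\ge2$ and drop the index $j$ from $n_j,\delta_j,M_j,Z_j,\kappa_{j\alpha}$ and $\beta_{j\alpha}$. The quantity $\tau$ refers to this $M$. The symbol $o(\cdot)$ refers to $n\to\infty$ with the earlier stages fixed. It is uniform in $h$ and in all later choices satisfying (6.1).

The operator $\mathcal G=(I-\Delta)^{-1}$ is a contraction on $L^\infty$, and so maps $L^\infty$ boundedly into $\mathcal D$. For $\|s\|_\infty\le1$ let $\phi^s=Z\mathcal Gs$. On the support of $\phi^s$ we have $f^*=1$, and $v$ is constant. On the support of $\beta_\alpha$ we have $g=1$. Therefore, up to uniform errors of at most $C_jn^{-2}$,

$$J\phi^s=\gamma_j\delta\sum_\alpha\kappa_\alpha\langle e_\alpha,Z^*Z\mathcal Gs\rangle\beta_\alpha,\qquad\mathcal K^*J\phi^s=\gamma_j^2\delta^2Z\sum_\alpha\kappa_\alpha^2\langle e_\alpha,Z^*Z\mathcal Gs\rangle e_\alpha .$$

Here $Z^*Z\psi=\chi_j^2\psi+\|\omega_j\|_2^2\langle\chi_j,\psi\rangle\chi_j$, and both $Z$ and $Z^*Z$ are bounded on $\mathcal D$. The last sum is a Fejér mean of $(I-\Delta)Z^*Z\mathcal Gs$, so it is bounded by $C_j$. Hence

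$$\|\phi^s\|_{\mathcal D}\le C_j,\qquad\|\mathcal K^*J\phi^s\|_\infty\le C_j\delta^2,\qquad\langle v,f^*\phi^s\rangle=0. \tag{6.4}$$

**LEMMA 6.1.** *For large $n$, with probability at least $1-2^{-j}$ there is an $s$ with $\|s\|_\infty\le1$ and $\nu_n(J\phi^s)\ge c_j\delta^3$.*

PROOF. We have $\nu_n(J\phi^s)=\gamma_j\delta n^{-1/2}\langle\Gamma,s\rangle+o(\delta^3)$, where

$$\Gamma(y)=\sum_\alpha\kappa_\alpha\sqrt n\,\nu_n(\beta_\alpha)\,[\mathcal GZ^*Ze_\alpha](y).$$

Take $s=\operatorname{sign}\Gamma$. By (2.7), it suffices to prove $\|\Gamma\|_1\ge c_j\tau$.

The $\beta_\alpha$ are centered and orthonormal under $G$, so $\Gamma(y)$ has variance $\varsigma^2(y)=\sum\kappa_\alpha^2[\mathcal GZ^*Ze_\alpha](y)^2$. Smoothness of $\chi_j$ gives

$$|\langle Z^*Ze_\alpha,e_{\alpha'}\rangle|\le C_j(1+|\alpha-\alpha'|)^{-d-3}.$$

Since $\ell_\alpha/\ell_{\alpha'}\le C(1+|\alpha-\alpha'|)^2$, we get $\|\mathcal GZ^*Ze_\alpha\|_\infty\le C_j/\ell_\alpha$, and so $\varsigma^2\le C_j\tau^2$. On the other hand, $\inf_\alpha\int\chi_j^2e_\alpha^2>0$, so

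$$\int\varsigma^2\ge\sum_\alpha\kappa_\alpha^2\ell_\alpha^{-2}\langle Z^*Ze_\alpha,e_\alpha\rangle^2\ge c_j\tau^2 .$$

Thus $\varsigma\ge c_j\tau$ on a nonrandom set $\Omega'$ of measure at least $c_j$.

For each $y$, $\sqrt n\,\Gamma(y)$ is a sum of $n$ centered i.i.d. variables bounded by $C_jM^{d/2}=o(\sqrt n)$. The Berry–Esseen theorem gives $P(|\Gamma(y)|\le t\varsigma(y))\le t+o(1)$, uniformly on $\Omega'$. Take $t=2^{-j-2}$. By Markov's inequality, with probability at least $1-2^{-j}$ we have $|\Gamma|>t\varsigma$ on at least half of $\Omega'$. □

PROOF OF THEOREM 2.4. We take $h_0=\delta_1$. The integer $n_1$ is chosen so large that $h_0\le h_1$ and the two further smallness conditions below hold; none of them involves the later $n_j$.

Fix $j\ge2$ as above, and put $\varepsilon_*=\delta^2M\log n$. Recall that $\delta\asymp M^{-m-1-d/2}$ and $n^{-1/2}\asymp\delta^2/\tau$. Hence

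$$\varepsilon_*=o(\delta),\qquad\varepsilon_*^2=o(\delta^3),\qquad M^d/n\le C\delta^4M^2,\qquad M^{2d}/n\le C\delta^2M^{-4}.$$

The constant $1$ and the factors in $x$ occurring in $k_1,\dots,k_j$ form an orthonormal system $\{\beta\}$ with $\sum\beta^2\le C_jM^d$. Therefore

$$E\sum_\beta\nu_n(\beta/g)^2\le C_jM^d/n,\qquad E\sum_{\beta,\tilde\beta}\nu_n(\beta\tilde\beta/g^2)^2\le C_jM^{2d}/n .$$

By (6.1), every $k(\cdot,y)$ is uniformly within $n^{-2}$ of the span of this system. The Markov and Cauchy–Schwarz inequalities now show that, with probability $1-o(1)$,

$$|\nu_n(z_1)|\le\varepsilon_*\|z_1\|_G+Cn^{-2},\qquad|\nu_n(z_1z_2)|\le\delta M^{-3/2}\|z_1\|_G\|z_2\|_G+Cn^{-2} \tag{6.5}$$

for all $z_1,z_2\in\{J\psi:\|\psi\|_1\le4\}$. By (6.2) and Chebyshev's inequality, with probability at least $1-2^{-j}$,

$$|\nu_n(J\phi_j)|\le C_j\delta n^{-1/2}\le C_j\delta^3. \tag{6.6}$$

Let $\mathcal A_j$ be the event on which (4.3), (6.5), (6.6) and the conclusion of Lemma 6.1 hold. It does not involve $h$, and for large $n$ its probability is at least $1-3\cdot2^{-j}$. Suppose that, on $\mathcal A_j$, the estimator $f=f_h^n$ satisfies

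$$\|f-f^*\|_1\le\theta_n\delta=o(\delta)\qquad\text{for some }h\le h_0. \tag{6.7}$$

We show that this is impossible for large $n$.

By (6.5), $\|z\|_G^2\le2\|z\|_{G_n}^2+Cn^{-2}$. Then (3.2) and (6.5) give

$$h\eta+\|z\|_{G_n}+\|z\|_G\le C(h^2+\varepsilon_*).$$

By (3.1) and (6.7), $\|u-f^*\|_1\le Ch^2+o(\delta)$. So $\|z\|_\infty\le1/2$ if $h_0$ is small, and (4.5) holds with right-hand side $C(h^2+\varepsilon_*)$.

Let $\|\phi\|_{\mathcal D}\le1$. Then $\langle\rho,\mathcal L\phi\rangle=o(\delta)$ and $\|uS\phi-f^*\phi\|_1\le Ch^2+o(\delta)$. Thus (3.5) gives

$$|\langle V,f^*\phi\rangle|\le\big(Ch^2+o(\delta)\big)\big(h^2+\|V\|_\infty\big)+o(\delta^3). \tag{6.8}$$

By (6.5), $\nu_n(zJ\phi)=o(\delta)h^2+o(\delta^3)$. Inserting (3.4) in (6.8), we obtain

$$|\nu_n(J\phi)-h^2\langle v,f^*\phi\rangle|\le\big(Ch^2+o(\delta)\big)\big(h^2+\|V\|_\infty+\|\mathcal K^*J\phi\|_\infty\big)+o(\delta^3). \tag{6.9}$$

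We apply (6.8) and (6.9), after normalization, to four kinds of test function.

First take $\phi_1$. Since $\nu_n(J\phi_1)=o(\delta)$, (6.3) and (6.9) give

$$\delta_1h^2\le C_1h^2(h^2+\delta_1^2)+o(\delta).$$

The constant $C_1$ does not depend on $n_1$, so we may require $4C_1\delta_1\le1$. As $h\le\delta_1$, it follows that $h^2=o(\delta)$.

Next take $\zeta_y/f^*$, with $q=\lceil M^{1/2}\log n\rceil$ in (4.1). Since $q^{d+2}\delta\to0$, (6.8) gives $\|P_qV\|_\infty=o(h^2+\delta^2+\|V\|_\infty)$. Since $q^{-m}\varepsilon_*\le\delta^2$, (4.5) gives $\|(I-P_q)V\|_\infty\le C(h^2+\delta^2)$. So $\|V\|_\infty\le C(h^2+\delta^2)$. By (6.3), (6.4) and (6.9), both $\phi=\phi_j$ and every $\phi=\phi^s$ now satisfy

$$\nu_n(J\phi)-h^2\langle v,f^*\phi\rangle=o(\delta)(h^2+\delta^2), \tag{6.10}$$

uniformly in $s$.

For $\phi_j$, relations (6.3), (6.6) and (6.10) force $h\le C_j\delta$. For $\phi^s$, (6.10) then gives $\nu_n(J\phi^s)=o(\delta^3)$, which contradicts Lemma 6.1.

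Thus, if $n_j$ is large enough in terms of the earlier stages, (6.7) fails on $\mathcal A_j$, whatever the later choices satisfying (6.1). Choose the $n_j$ inductively in this way. By the Borel–Cantelli lemma, $\mathcal A_j$ occurs a.s. for all large $j$. □

## 7. On the smoothing operator

We work with even periodic extensions. The operator $S$ is symmetric, preserves integrals and is a contraction on every $L^p$. For Lipschitz $\phi$ we have $\|S\phi-\phi\|_\infty\le Ch\|\nabla\phi\|_\infty$.

**LEMMA 7.1.** *For $i=1,2$,*

$$\|\phi\|_{H^2}+\|\nabla\phi\|_\infty+\|A_h\phi\|_\infty\le C\|\phi\|_{\mathcal D}, \tag{7.1}$$

$$|\langle(A_h-A)\phi,\psi\rangle|\le Ch^i\|\phi\|_{H^2}\|\psi\|_{H^i},\qquad\|(I-S)\psi\|_2\le Ch^i\|\psi\|_{H^i}, \tag{7.2}$$

$$\langle(I-S^2)w,w\rangle\ge c\sum_\alpha\min(1,h^2|\alpha|^2)\langle w,e_\alpha\rangle^2. \tag{7.3}$$

*In particular, multiplication by a function whose extension is $C^2$ is bounded on $\mathcal D$.*

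PROOF. As in EL, Lemma 7.4, the cosine basis diagonalizes $S$. The eigenvalue is $1$ for $\alpha=0$. For $\alpha\ne0$ it is

$$s_\alpha=(1-h^2)\prod_{l=1}^d\frac{\sin(\pi h\alpha_l)}{\pi h\alpha_l},$$

where a factor with $\alpha_l=0$ equals $1$. Both $1-s_\alpha$ and $1-s_\alpha^2$ have the order of $\min(1,h^2|\alpha|^2)$. Moreover, for $\alpha\neq0$,

$$\big|h^{-2}(1-s_\alpha)-1-\pi^2|\alpha|^2/6\big|\le C|\alpha|^2\min(1,h^2|\alpha|^2).$$

This proves (7.2) and (7.3). The $H^2$ bound in (7.1) is Parseval's identity.

For the other two bounds we use the heat semigroup, which satisfies $\|D^le^{t\Delta}W\|_\infty\le Ct^{-l/2}\|W\|_\infty$ for $l\le3$. The identity

$$e^{t\Delta}\phi=e^\Delta\phi-\int_t^1e^{t'\Delta}\Delta\phi\,dt'$$

with $t=0$ bounds $\nabla\phi$. With $t=h^2$, it shows that $\tilde\phi=e^{h^2\Delta}\phi$ satisfies $\|D^3\tilde\phi\|_\infty\le Ch^{-1}\|\phi\|_{\mathcal D}$. Also $\|\tilde\phi-\phi\|_\infty\le h^2\|\phi\|_{\mathcal D}$ and $\|\Delta\tilde\phi\|_\infty\le\|\phi\|_{\mathcal D}$. Taylor's formula,

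$$(T-I)\tilde\phi=\tfrac16h^2\Delta\tilde\phi+O(h^3\|D^3\tilde\phi\|_\infty),$$

then gives $\|(T-I)\phi\|_\infty\le Ch^2\|\phi\|_{\mathcal D}$. This implies the bound on $A_h\phi$. □

**LEMMA 7.2.** *Let $F=u^*(1+h^2v)$ and $\mathcal L_h\phi=h^{-2}(f^*\phi-S[FS\phi])$. Then*

$$\|u^*-f^*\|_\infty\le Ch^2,\qquad\|f^*-Su^*-h^2f^*v\|_\infty\le Ch^3, \tag{7.4}$$

$$|\langle f^*-SF,\phi\rangle|\le Ch^4\|\phi\|_{\mathcal D}, \tag{7.5}$$

$$\|\mathcal L_h\phi\|_\infty+\|\mathcal L\phi\|_\infty\le C\|\phi\|_{\mathcal D},\qquad|\langle(\mathcal L_h-\mathcal L)\phi,\psi\rangle|\le Ch\|\phi\|_{\mathcal D}\|\psi\|_{H^1}. \tag{7.6}$$

PROOF. By (2.4), the extensions of $f^*$ and $\log f^*$ are $C^2$ with Lipschitz second derivatives. On these two functions $A_h-A$ is therefore $O(h)$ uniformly, and their images under $A$ are Lipschitz. Now

$$u^*=f^*\exp(-h^2A_h\log f^*)=f^*-h^2f^*A_h\log f^*+O(h^4),$$

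and applying $S$ gives (7.4). The same expansion yields

$$F=f^*+h^2Af^*-h^2f^*(A_h-A)\log f^*+O(h^4).$$

Since $f^*-SF=f^*-F+h^2A_hF$, it follows from (7.1) that

$$\langle f^*-SF,\phi\rangle=h^2\langle(A_h-A)f^*,\phi\rangle+h^2\langle(A_h-A)\log f^*,f^*\phi\rangle+O(h^4\|\phi\|_{\mathcal D}).$$

Then (7.2) with $i=2$ gives (7.5).

Finally, $F=f^*+h^2Af^*+O(h^3)$, so that, uniformly,

$$\mathcal L_h\phi=A_h(f^*\phi)+S[f^*A_h\phi]-\phi Af^*+O(h\|\phi\|_{\mathcal D}).$$

The first part of (7.6) follows from (7.1). For the second, note that

$$\langle S[f^*A_h\phi],\psi\rangle=\langle A_h\phi,f^*\psi\rangle+O(h\|\phi\|_{\mathcal D}\|\psi\|_{H^1}),$$

and compare with $\mathcal L\phi$ term by term, using (7.2) with $i=1$. □
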